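\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Constant factor approximation by orthogonally decomposable tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The truncated singular value decomposition gives a best low rank approximation of every matrix.
The corresponding problem for tensors, approximation by an orthogonally decomposable tensor, underlies independent component analysis and the method of moments, where the data rarely follow the model exactly.
We give a randomized polynomial time algorithm whose Frobenius error is within an absolute constant of the optimum, for every tensor, order and rank.
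We show that a factor close to $1$ is NP-hard already at order three, and that a factor below $\sqrt2$ is Unique Games-hard at large orders.
As an application, one hidden layer networks with orthonormal weights and a skip connection can be learned agnostically under Gaussian inputs, up to a constant factor, in time polynomial in the dimension and the width.
\end{abstract}

\section{Introduction}
\subsection{Background}

A tensor is orthogonally decomposable (odeco) if it is a sum of rank one terms whose factors are orthogonal in each mode. Many learning problems reduce to fitting such a tensor to empirical moments; see \cite{Comon} for independent component analysis and \cite{AGHKT} for latent variable models. Let $\OPT_r(\Tc)$ be the Frobenius distance from a tensor $\Tc$ of order $D$ to the odeco tensors with at most $r$ terms. When $D=2$, a minimizer is given by the Eckart--Young theorem. When $D\ge3$, the problem has been studied since \cite{Comon,Kolda,ZG}, and solving it exactly is NP-hard even for $r=1$ \cite{HL}. The question is then whether an odeco tensor with error $C\cdot\OPT_r(\Tc)$ can be found in polynomial time, for a constant $C$. To our knowledge this was open even for $D=3$.

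Three kinds of results are available. Alternating methods apply to every input, but their guarantees concern stationary points \cite{CS,HY,LWY}. Yang \cite{Yang} captures a fraction of the optimal value of $\|\Tc\|^2-\|\Tc-\Xc\|^2$; this fraction decays with the size of the problem and gives no relative bound on the error. Relative error bounds are known for other formats. The higher order SVD loses a factor $\sqrt D$ in the Tucker format \cite{DDV}. For the CP format, Song, Woodruff and Zhong \cite{SWZ} obtain a factor $1+\varepsilon$ by raising the rank or by spending time exponential in $r$.

The third kind is perturbation theory \cite{AGHKT,MHG,MSS,AY}, which recovers a term when a norm of the whole residual is small compared with its weight. The closest results to ours are those of Schramm and Steurer \cite{SS} and of Hopkins, Schramm and Shi \cite{HSS}. Their rounding procedures recover most of $r$ terms of unit weight when the Frobenius error is a small multiple of $\sqrt r$. For a general input, the weights are spread over many scales, and the residual may hide some terms and imitate others.

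In this paper we answer the question. We compute in polynomial time an odeco tensor $\hat\Xc$ with at most $r$ terms such that
\[
\|\Tc-\hat\Xc\|\le C\cdot\OPT_r(\Tc)+\varepsilon\|\Tc\| ,
\]
where the running time depends polynomially on $\log(1/\varepsilon)$ (Corollary \ref{cor:main}). Nothing is assumed about $\Tc$, and $C$ does not depend on the dimensions, the rank or the order. The same holds for symmetric odeco tensors. We also prove that the general problem has no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$, and that a constant below $\sqrt2$ for all orders is Unique Games-hard (Theorem \ref{th:hard}). Our constant is large and we do not determine the best one. Section \ref{sec:learn} gives an application to agnostic learning.

The algorithm first lists candidate terms, by the random contractions of \cite{MSS} and a spectral truncation as in \cite{SS,HSS}. We show that the error in each term is controlled by the slices of the residual through that term alone, so that the errors can be summed over all scales. The candidates are then weighted by the semidefinite program of quantum state discrimination \cite{YKL}. Finally they are orthogonalized in all modes at once, in a way that avoids a loss depending on $D$.

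\subsection{Notations}

For $\Tc\in\R^{n_1\times\cdots\times n_D}$, we write $N=n_1\cdots n_D$ and denote the mode-$d$ matricization by $\Tc_{(d)}$. The Euclidean norm of vectors, matrices and tensors is $\|\cdot\|$, and the operator norm of a matrix is $\|\cdot\|_\op$. At order three we write $\Tc(a,b,c)=\ip{\Tc}{a\otimes b\otimes c}$, and a dot marks a free argument. We identify $v\otimes w$ with $vw^\top$ or with a long vector, as needed.

For unit vectors, let $s(a,b)=(1-\ip ab^2)^{1/2}=\|aa^\top-bb^\top\|_\op$. This quantity satisfies the triangle inequality, and
\begin{equation}\label{eq:chord}
\|a-b\|^2\le 2s^2(a,b)\qquad\text{if }\ip ab\ge0 .
\end{equation}
A \emph{unit product} is a tensor $x=x^{(1)}\otimes\cdots\otimes x^{(D)}$ with unit factors. Since $1-s^2(x,y)=\prod_d(1-s^2(x^{(d)},y^{(d)}))$ for unit products, we have
\begin{equation}\label{eq:prod}
\max_d s^2(x^{(d)},y^{(d)})\le s^2(x,y)\le\sum_d s^2(x^{(d)},y^{(d)})\le-\log\big(1-s^2(x,y)\big).
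\end{equation}

The letters $C,c$ denote positive absolute constants which may change from line to line, and $O(t)$ is an object of norm at most $Ct$. Algorithms use real arithmetic, Gaussian samples and exact singular value decompositions at polynomial cost. One semidefinite program is solved approximately, and this is the only source of the additive term $\varepsilon\|\Tc\|$.

\section{Basics on orthogonally decomposable tensors}
\subsection{Orthogonal systems}

\begin{definition}
Let $r\le\min_dn_d$. An \emph{$r$-system} is a family of unit products $x_1,\dots,x_r$ such that $x_1^{(d)},\dots,x_r^{(d)}$ are orthonormal for every $d$. It is \emph{symmetric} if $x_i^{(d)}$ does not depend on $d$. A (symmetric) odeco tensor of rank at most $r$ is a linear combination of a (symmetric) $r$-system.
\end{definition}

A system is an orthonormal family of tensors, and the set of systems is compact. Hence
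\begin{equation}\label{eq:opt}
\OPT_r(\Tc)^2=\|\Tc\|^2-\max_{r\text{-systems}}\ \sum_{i=1}^r\ip{\Tc}{x_i}^2 .
\end{equation}
For cubic tensors, $\OPT^{\rm sym}_r(\Tc)$ is defined in the same way with symmetric systems. The next lemma shows that errors in the individual terms add up in squares.

\begin{lemma}\label{lem:lip}
Let $(x_i)$ and $(q_i)$ be $r$-systems of order at least two with $\ip{x_i}{q_i}\ge0$. For all $\lambda\in\R^r$,
\[
\Big\|\sum_i\lambda_i(x_i-q_i)\Big\|^2\le4\sum_i\lambda_i^2s^2(x_i,q_i).
\]
\end{lemma}
\begin{proof}
The left side equals $\sum_i\lambda_i^2\|x_i-q_i\|^2-2\sum_{i\ne j}\lambda_i\lambda_j\ip{x_i}{q_j}$. By \eqref{eq:chord}, the first sum is at most $2\sum_i\lambda_i^2s^2(x_i,q_i)$. For the second, use
\[
2|\lambda_i\lambda_j\ip{x_i}{q_j}|\le\lambda_i^2\ip{x_i^{(1)}}{q_j^{(1)}}^2+\lambda_j^2\ip{x_i^{(2)}}{q_j^{(2)}}^2 .
\]
Bessel's inequality and \eqref{eq:prod} give $\sum_{j\ne i}\ip{x_i^{(1)}}{q_j^{(1)}}^2\le s^2(x_i,q_i)$ and $\sum_{i\ne j}\ip{x_i^{(2)}}{q_j^{(2)}}^2\le s^2(x_j,q_j)$. \qed
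\end{proof}

\subsection{Rounding to a unit product}

To a unit tensor $w$ of order $k$ we associate a unit product $\hat w$ by sequential truncation \cite{VVM}. If $k=1$, then $\hat w=w$. Otherwise $\hat w=a\otimes\hat b$, where $(a,b)$ is a top singular pair of $w_{(1)}$ and $b$ is read as a tensor of order $k-1$. The loss does not depend on $k$. A similar induction appears in the analysis of the product test in \cite{SW}.

\begin{lemma}\label{lem:round}
If $x$ is a unit product and $s^2(w,x)<1/2$, then $s^2(w,\hat w)\le2s^2(w,x)$.
\end{lemma}
\begin{proof}
Let $F=\ip wx^2>1/2$. We prove $\ip w{\hat w}^2\ge2F-1$ by induction, the case $k=1$ being clear. Write $x=x^{(1)}\otimes z$, $p=\|w_{(1)}\|_\op^2\ge F$ and $F'=\ip bz^2$. The other squared singular values of $w_{(1)}$ are at most $1-p$, so
\[
F\le\|w_{(1)}z\|^2\le pF'+(1-p)(1-F').
\]
This reads $2F-1\le(2p-1)(2F'-1)$. Thus $F'>1/2$, and by induction $\ip w{\hat w}^2=p\ip b{\hat b}^2\ge(2p-1)(2F'-1)\ge 2F-1$. \qed
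\end{proof}

\section{Further results on slices and singular spaces}

This section shows how to find the terms that dominate their own slices, and how to turn a weighted list of unit products into a system.

\subsection{Technical prerequisites: two matrix inequalities}

\begin{theorem}[{Tropp \cite[Theorem 1.5]{Tropp}}]\label{th:tropp}
Let $B_k$ be $m\times m'$ matrices such that $\|\sum_kB_kB_k^\top\|_\op$ and $\|\sum_kB_k^\top B_k\|_\op$ are at most $\nu^2$, where $\nu>0$. For independent standard Gaussians $g_k$ and $L\ge0$,
\[
\mathbb P\Big(\Big\|\sum_kg_kB_k\Big\|_\op\ge\nu L\Big)\le(m+m')e^{-L^2/2}.
\]
\end{theorem}

\begin{theorem}[Araki and Yamagami \cite{ArY}]\label{th:ay}
For matrices $A,B$ of the same size,
\[
\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|\le\sqrt2\,\|A-B\| .
\]
\end{theorem}

\subsection{Isolated rank one terms}

In this subsection $\Tc\in\R^{m_1\times m_2\times m_3}$ has order three.

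\begin{definition}
Let $y=u\otimes v\otimes w$ be a unit product and $\mu=\ip\Tc y$. The \emph{defect} of $y$ is
\[
\delta(y)=\frac1{|\mu|}\max\big\{\|\Tc(u,\cdot,\cdot)-\mu\,v\otimes w\|,\ \|\Tc(\cdot,v,\cdot)-\mu\,u\otimes w\|,\ \|\Tc(\cdot,\cdot,w)-\mu\,u\otimes v\|\big\},
\]
with $\delta(y)=\infty$ if $\mu=0$.
\end{definition}

The defect does not depend on the signs of the factors. Each of the three residuals is orthogonal to the rank one matrix subtracted in it. Two unit products of small defect are nearly orthogonal or nearly equal, whatever the ratio of their weights.

\begin{lemma}\label{lem:dich}
Let $y,y'$ be unit products with $\kappa=\delta(y)+\delta(y')\le1/10$, and let $\mu=\ip\Tc y$, $\mu'=\ip\Tc{y'}$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The pair is \emph{far}: $|\ip{y^{(d)}}{y'^{(d)}}|\le2\kappa$ for $d=1,2,3$.
\item[(ii)] The pair is \emph{close}: $s(y^{(d)},y'^{(d)})\le2\kappa$ for $d=1,2,3$, and $\big||\mu|-|\mu'|\big|\le C\kappa^2\min(|\mu|,|\mu'|)$.
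\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=u\otimes v\otimes w$ and $y'=u'\otimes v'\otimes w'$. We may assume that $|\mu|\ge|\mu'|$ and that the numbers $c_d=\ip{y^{(d)}}{y'^{(d)}}$ are nonnegative. Let $s_d=(1-c_d^2)^{1/2}$.

The vector $\Tc(u,v',\cdot)$ is within $\delta(y)|\mu|$ of $\mu c_2w$, and within $\delta(y')|\mu'|$ of $\mu'c_1w'$. Projecting orthogonally to $w'$ gives $c_2s_3\le\kappa$. By permuting the modes, $c_ds_e\le\kappa$ whenever $d\ne e$. Suppose that (i) fails, say $c_1>2\kappa$. Then $s_2,s_3\le1/2$, so $c_2,c_3\ge1/2$, and therefore $s_1,s_2,s_3\le2\kappa$.

By the orthogonality of the residuals and \eqref{eq:prod},
\[
|\Tc(u,v',w)-\mu c_2|\le\kappa|\mu|s_2,\qquad|\Tc(u,v',w)-\mu'c_1c_3|\le\kappa|\mu|(s_1^2+s_3^2)^{1/2}.
\]
Since $1-c_d\le4\kappa^2$, we get $|\mu-\mu'|\le17\kappa^2|\mu|$. As $17\kappa^2\le0.17$, this proves (ii). The two cases are exclusive because $2\kappa\le1/5$. \qed
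\end{proof}

Given $\sigma>0$, let $P_d$ be the orthogonal projection onto the sum of the eigenspaces of $\Tc_{(d)}\Tc_{(d)}^\top$ with eigenvalue at most $(1.1\sigma)^2$. These projections remove the large scales of $\Tc$ and nearly preserve an isolated term of weight $\sigma$.

\begin{lemma}\label{lem:trunc}
Let $x=u\otimes v\otimes w$ be a unit product with $\lambda=\ip\Tc x>0$ and $\delta=\delta(x)\le1/25$. Then $\Tc_{(1)}$ has a singular value $\sigma$ with $|\sigma-\lambda|\le\delta\lambda$. For this $\sigma$,
\[
\|P_1\Tc_{(1)}\|_\op\le1.2\lambda,\qquad\|u-P_1u\|\le20\delta,\qquad\|\Tc(P_1u,\cdot,\cdot)-\lambda\,v\otimes w\|\le22\delta\lambda,
\]
and the same bounds hold in modes $2$ and $3$.
\end{lemma}
\begin{proof}
Let $A=\Tc_{(1)}$ and $z=v\otimes w$. The first slice gives $\|A^\top u-\lambda z\|\le\delta\lambda$. The second slice, applied to $w$, gives $\|Az-\lambda u\|\le\delta\lambda$. Testing on $(u,z)/\sqrt2$ shows that $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ has an eigenvalue within $\delta\lambda$ of $\lambda$. It is positive, so it is a singular value $\sigma$ of $A$. Moreover $1.05\lambda\le1.1\sigma\le1.2\lambda$, which gives the first bound.

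Let $Q=I-P_1$, and let $Q'$ project onto the right singular vectors of $A$ with singular value above $1.1\sigma$. Then $QA=AQ'$, and
\[
1.05\lambda\|Qu\|\le\|A^\top Qu\|\le\lambda\|Q'z\|+\delta\lambda,\qquad
1.05\lambda\|Q'z\|\le\|AQ'z\|\le\lambda\|Qu\|+\delta\lambda .
\]
Hence $\|Qu\|,\|Q'z\|\le20\delta$ and $\|A^\top Qu\|\le21\delta\lambda$. The remaining bounds follow. We used only $|\sigma-\lambda|\le\delta\lambda$, so the argument applies to the other modes with the same $\sigma$. \qed
\end{proof}

\begin{definition}
A \emph{trial at scale $\sigma$} forms the tensor $\Sc(a,b,c)=\Tc(P_1a,P_2b,P_3c)$, draws a standard Gaussian $g\in\R^{m_1}$, and computes a top singular pair $(v',w')$ of $\Sc(g,\cdot,\cdot)$. It returns $u'\otimes v'\otimes w'$, where $u'$ is $\Sc(\cdot,v',w')$ normalized. It returns nothing if $\Sc(g,\cdot,\cdot)=0$.
\end{definition}

\begin{proposition}\label{prop:trial}
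There is an absolute constant $\delta_*>0$ with the following property. If $x$ is a unit product with $\delta(x)\le\delta_*$, then for some nonzero singular value $\sigma$ of $\Tc_{(1)}$, a trial at scale $\sigma$ returns with probability at least $c(m_2+m_3)^{-2}$ a unit product $y'$ such that
\[
s(x,y')\le C\delta(x)\qquad\text{and}\qquad\delta(y')\le C\delta(x).
\]
\end{proposition}
\begin{proof}
We may assume $\lambda=\ip\Tc x>0$, and we use the notation and the scale of Lemma \ref{lem:trunc}. That lemma gives $\|\Sc_{(d)}\|_\op\le1.2\lambda$ and
\[
\Sc(u,\cdot,\cdot)=\lambda\,v\otimes w+R_1,\quad\Sc(\cdot,v,\cdot)=\lambda\,u\otimes w+R_2,\quad\Sc(\cdot,\cdot,w)=\lambda\,u\otimes v+R_3,
\]
with $\|R_d\|\le C\delta\lambda$. Write $g=tu+h$ with $h\perp u$. Put $B=\Sc(h,\cdot,\cdot)$, $\ell=m_2+m_3$ and $L=\sqrt{2\log(4\ell)}$.

We have $B^\top v=R_2^\top h$ and $Bw=R_3^\top h$. By Markov's inequality, both vectors are $O(\delta\lambda)$ with probability at least $3/4$. The matrix $B$ is a Gaussian series whose two variance matrices are dominated by $\Sc_{(2)}\Sc_{(2)}^\top$ and $\Sc_{(3)}\Sc_{(3)}^\top$. By Theorem \ref{th:tropp}, $\|B\|_\op\le1.2\lambda L$ with probability at least $3/4$. Independently of $h$, we have $t\ge1.4L$ with probability at least $cL^{-1}(4\ell)^{-1.96}\ge c\ell^{-2}$. Assume that these three events occur.

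Let $B_0=t^{-1}(I-vv^\top)B(I-ww^\top)$. Then
\[
M:=t^{-1}\Sc(g,\cdot,\cdot)=\lambda vw^\top+B_0+R,\qquad\|B_0\|_\op\le\tfrac67\lambda,\quad\|R\|_\op\le C\delta\lambda .
\]
Let $\rho=\|M\|_\op\ge\lambda-\|R\|_\op$. Project $\rho v'=Mw'$ orthogonally to $v$. Since $B_0w=0$, we obtain
\[
\rho\,s(v,v')\le\tfrac67\lambda\,s(w,w')+\|R\|_\op .
\]
The same holds with $v,v'$ and $w,w'$ exchanged. If $\delta_*$ is small enough, both sines are therefore at most $C\delta$. After changing signs, $v'=v+O(\delta)$ and $w'=w+O(\delta)$. As $\|\Sc_{(1)}\|_\op\le1.2\lambda$, we get $\Sc(\cdot,v',w')=\lambda u+O(\delta\lambda)$, and so $u'=u+O(\delta)$. This proves the first bound.

The vectors $u',v',w'$ lie in the ranges of $P_1,P_2,P_3$. By Lemma \ref{lem:trunc},
\[
\Tc(u',\cdot,\cdot)=\Tc(P_1u,\cdot,\cdot)+\Tc(P_1(u'-u),\cdot,\cdot)=\lambda\,v'\otimes w'+O(\delta\lambda),
\]
and likewise in the other modes. Hence $\ip\Tc{y'}=\lambda+O(\delta\lambda)$ and $\delta(y')\le C\delta$. \qed
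\end{proof}

\subsection{Simultaneous orthogonalization}\label{sec:filter}

We return to order $D$. Let $a_1,\dots,a_m$ be unit products with weights $\omega_j\ge0$, where $m\le\min_dn_d$. A single wrong product may conflict with a different correct one in each mode, so orthogonalizing the modes separately can cost $D$ times its weight. We therefore alternate L\"owdin's orthogonalization \cite{Low} with a reduction of the weights, in the manner of the local ratio method \cite{BE} and of filtering in robust statistics \cite{DKK}.

Start with $p=\omega$ and repeat the following round.
\begin{enumerate}
\item For each $d$, let $A_d$ have columns $\sqrt{p_j}\,a_j^{(d)}$. Compute a polar decomposition $A_d=Q_dH_d$, with $Q_d^\top Q_d=I_m$ and $H_d$ symmetric positive semidefinite.
\item Record the $m$-system $(q_j)$ whose mode-$d$ factors are the columns of $Q_d$.
\item Put $\tau_j=p_j\sum_ds^2(a_j^{(d)},q_j^{(d)})$. Stop if $\tau=0$. Otherwise replace $p$ by $p-t\tau$, where $t=\min\{p_j/\tau_j:\tau_j>0\}$.
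\end{enumerate}
Each update sets a positive weight to zero, so at most $m+1$ systems are recorded.

\begin{proposition}\label{prop:filter}
For every $G\subset\{1,\dots,m\}$ and every system $(x_j)_{j\in G}$, one of the recorded systems satisfies
\[
\sum_{j\in G}\omega_js^2(a_j,q_j)\le10\sum_{j\notin G}\omega_j+8\Delta,\qquad\text{where}\quad\Delta=\sum_{j\in G}\omega_j\sum_d\|a_j^{(d)}-x_j^{(d)}\|^2 .
\]
\end{proposition}
\begin{proof}
Let $B$ be the complement of $G$, and write $\tau(G)=\sum_{j\in G}\tau_j$. We claim that in every round
\begin{equation}\label{eq:score}
\tau(G)\le4\Delta+5\tau(B).
\end{equation}
Fix a mode $d$ and drop it from the notation for matrices. Column $j$ of $H=Q^\top A$ has squared norm $p_j$, and $H_{jj}=\sqrt{p_j}\ip{a_j^{(d)}}{q_j^{(d)}}$. So this mode contributes $\sum_{k\ne j}H_{kj}^2$ to $\tau_j$. Let $b=\|H_{BG}\|$. As $H$ is symmetric, the contribution to $\tau(B)$ is at least $b^2$.

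Let $U$ have columns $x_j^{(d)}$ for $j\in G$. Put $\Lambda=\mathrm{diag}(\sqrt{p_j})_{j\in G}$ and $e=\|A_G-U\Lambda\|$, where a single subscript selects columns. From $A_G=Q_GH_{GG}+Q_BH_{BG}$ we get $\|Q_GH_{GG}-U\Lambda\|\le e+b$. Both $Q_G$ and $U$ have orthonormal columns, and $H_{GG}$ is positive semidefinite. Theorem \ref{th:ay} thus gives $\|H_{GG}-\Lambda\|^2\le2(e+b)^2$. Since $\Lambda$ is diagonal, the contribution to $\tau(G)$ is at most $2(e+b)^2+b^2\le4e^2+5b^2$. Summing over $d$ and using $p\le\omega$ proves \eqref{eq:score}.

Consider the first round with $\tau(G)\ge10\tau(B)$. It exists because $\tau=0$ in the last round. In this round \eqref{eq:score} gives $\tau(G)\le8\Delta$. Each earlier round removed from $G$ at most ten times the weight it removed from $B$, so $\sum_G(\omega_j-p_j)\le10\sum_B\omega_j$. Finally, \eqref{eq:prod} gives $\omega_js^2(a_j,q_j)\le(\omega_j-p_j)+\tau_j$. \qed
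\end{proof}

\section{Application to the best odeco approximation}
\subsection{The algorithm and its error}

The input is a tensor $\Tc\ne0$ of order $D\ge3$, an integer $r\le\min_dn_d$ and $\varepsilon\in(0,1/2)$. In Steps 1 to 3 we regard $\Tc$ as a tensor of order three, with $(m_1,m_2,m_3)=(n_1,n_2,n_3\cdots n_D)$.
\begin{enumerate}
\item At each nonzero singular value of $\Tc_{(1)}$, run $\lceil C(m_2+m_3)^2\log(r/\varepsilon)\rceil$ independent trials. Discard the outputs of defect above $1/40$.
\item Scan the others by increasing defect. Keep $u\otimes v\otimes w$ if $|\ip u{u'}|\le1/2$ for every $u'\otimes v'\otimes w'$ already kept. Call the result $y_j=u_j\otimes v_j\otimes w_j$, $j=1,\dots,m$.
\item Put $b_j=\Tc(\cdot,v_j,w_j)$. Find a feasible point, optimal up to $\varepsilon^2\|\Tc\|^2$, of
\begin{equation}\label{eq:sdp}
\max\ \sum_jb_j^\top M_jb_j\quad\text{subject to}\quad M_j\succeq0,\quad\sum_jM_j\preceq I_{n_1}.
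\end{equation}
Put $\omega_j=b_j^\top M_jb_j$, and let $J$ index the $\min(m,r)$ largest $\omega_j$.
\item Run the procedure of Section \ref{sec:filter} on $a_j=u_j\otimes v_j\otimes\hat w_j$ and $\omega_j$, for $j\in J$. Extend each recorded system arbitrarily to an $r$-system, and return this list. If $m=0$, return any $r$-system.
\end{enumerate}
The feasible set of \eqref{eq:sdp} is bounded and has the interior point $M_j=I/(2m)$. The total time is therefore polynomial in $N$, $D$ and $\log(1/\varepsilon)$.

\begin{theorem}\label{th:list}
Fix an $r$-system $(x_i)$. Let $\lambda_i=\ip\Tc{x_i}$ and $\eta=\|\Tc-\sum_i\lambda_ix_i\|$. With probability at least $1-\varepsilon$, one of the at most $r+1$ returned systems satisfies, after reordering,
\begin{equation}\label{eq:goal}
\sum_{i=1}^r\lambda_i^2s^2(x_i,q_i)\le C\big(\eta^2+\varepsilon^2\|\Tc\|^2\big).
\end{equation}
If $(x_i)$ is symmetric, then \eqref{eq:goal} also holds for the symmetric system $\big((q_i^{(d)})^{\otimes D}\big)_i$, for some $d$.
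\end{theorem}
\begin{proof}
Put $\mathcal E=\Tc-\sum_i\lambda_ix_i$ and $\bar\eta^2=\eta^2+\varepsilon^2\|\Tc\|^2$, and note that $\|\Tc\|^2=\sum_i\lambda_i^2+\eta^2$. In the order three format, $x_i=u_i^*\otimes v_i^*\otimes w_i^*$ with three orthonormal families. Let $\delta_i=\delta(x_i)$. The residual $\Tc(u_i^*,\cdot,\cdot)-\lambda_iv_i^*\otimes w_i^*$ equals $\mathcal E(u_i^*,\cdot,\cdot)$, and likewise in the other two modes. By Bessel's inequality,
\begin{equation}\label{eq:budget}
\sum_{i:\,\lambda_i\ne0}\lambda_i^2\delta_i^2\le3\eta^2 .
\end{equation}
Let $G=\{i:\delta_i\le\delta_0\}$, where $\delta_0\le\min(\delta_*,1/40)$ is an absolute constant. The constants that multiply $\delta_i$ or $\delta_i^2$ below do not depend on $\delta_0$, and we choose $\delta_0$ so that all these products are at most $1/40$ on $G$. By \eqref{eq:budget},
\begin{equation}\label{eq:lost}
\sum_{i\notin G}\lambda_i^2\le3\delta_0^{-2}\eta^2=C\eta^2 .
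\end{equation}

\smallskip\noindent\emph{The candidates.}
By Proposition \ref{prop:trial} and a union bound, with probability at least $1-\varepsilon$, Step 1 produces for every $i\in G$ some $y'$ with $s(x_i,y')\le C\delta_i$ and $\delta(y')\le C\delta_i$. We work on this event. Lemma \ref{lem:dich} applies, with $2\kappa\le1/10$, to all pairs of candidates and to all pairs formed by a candidate and an $x_i$ with $i\in G$.

In Step 2, either $y'$ is kept, or a candidate close to $y'$ and of no larger defect is kept. In both cases some kept candidate has defect at most $C\delta_i$ and a first factor $u$ with $s(u,u_i^*)\le1/5$. It is not far from $x_i$, so it is close to $x_i$. Two kept candidates cannot both be close to $x_i$, since their first factors would have $s\le1/5$, which Step 2 excludes. Similarly, no candidate is close to two different $x_i$.

We renumber both families so that $y_i$ is the candidate close to $x_i$ for $i\in G$, and we put $B=\{1,\dots,m\}\setminus G$. Lemma \ref{lem:dich} gives
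\begin{gather}
\delta(y_i)\le C\delta_i,\qquad s(x_i,y_i)\le C\delta_i,\qquad\ip\Tc{y_i}^2\le\lambda_i^2(1+C\delta_i^2)\qquad(i\in G),\label{eq:close}\\
|\ip{v_j}{v_i^*}|\le1/10\qquad(i\in G,\ j\in B).\label{eq:far}
\end{gather}

\smallskip\noindent\emph{The weights.}
Let $z_j=v_j\otimes w_j$ and $z_i^*=v_i^*\otimes w_i^*$. For $i\in G$, \eqref{eq:close} gives
\begin{equation}\label{eq:upper}
\omega_i\le\|b_i\|^2\le\|\Tc(\cdot,v_i,\cdot)\|^2\le\ip\Tc{y_i}^2\big(1+\delta(y_i)^2\big)\le\lambda_i^2(1+C\delta_i^2).
\end{equation}
Next, $\ip{u_i^*}{b_i}=\lambda_i\ip{z_i^*}{z_i}+\ip{\mathcal E(u_i^*,\cdot,\cdot)}{z_i}$. The slice $\mathcal E(u_i^*,\cdot,\cdot)$ is orthogonal to $z_i^*$ and has norm at most $\delta_i|\lambda_i|$, while $s(z_i^*,z_i)\le C\delta_i$. Hence $\ip{u_i^*}{b_i}^2\ge\lambda_i^2(1-C\delta_i^2)$. The choice $M_i=u_i^*u_i^{*\top}$ on $G$ and $M_j=0$ on $B$ is feasible in \eqref{eq:sdp}. With \eqref{eq:budget} and \eqref{eq:lost}, this shows that
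\begin{equation}\label{eq:total}
\sum_{j=1}^m\omega_j\ge\|\Tc\|^2-C\bar\eta^2 .
\end{equation}

We now bound the weight of $B$. Let $\Xc=\sum_{i\in G}\lambda_ix_i$ and $\mathcal F=\Tc-\Xc$, so that $\|\mathcal F\|^2\le C\eta^2$ by \eqref{eq:lost}. For the computed $M_j$, put $t_j=\|M_j^{1/2}\Tc_{(1)}\|$ and $f_j=\|M_j^{1/2}\mathcal F_{(1)}\|$. Then
\[
\omega_j\le t_j^2,\qquad\sum_jt_j^2\le\|\Tc\|^2,\qquad\sum_jf_j^2\le\|\mathcal F\|^2 .
\]
The rows of $\Xc_{(1)}$ lie in the span of the $z_i^*$ with $i\in G$. For $j\in B$, the projection of $z_j$ on this span has squared norm $\sum_{i\in G}\ip{v_j}{v_i^*}^2\ip{w_j}{w_i^*}^2\le1/100$, by \eqref{eq:far}. Therefore
\[
\sqrt{\omega_j}=\|M_j^{1/2}\Tc_{(1)}z_j\|\le\tfrac1{10}\|M_j^{1/2}\Xc_{(1)}\|+f_j\le\tfrac12(t_j+3f_j).
\]
It follows that $\omega_j\le(t_j^2-\omega_j)+9f_j^2$. Summing over $B$ and using \eqref{eq:total} gives the first of the bounds
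\begin{equation}\label{eq:weights}
\sum_{j\in B}\omega_j\le C\bar\eta^2,\qquad\sum_{i\in G}(\lambda_i^2-\omega_i)_+\le C\bar\eta^2 .
\end{equation}
For the second, $\sum_G(\lambda_i^2-\omega_i)\le C\bar\eta^2$ by \eqref{eq:total} and the first bound, and $\sum_G(\omega_i-\lambda_i^2)_+\le C\eta^2$ by \eqref{eq:upper} and \eqref{eq:budget}.

Since $|G|\le|J|$, we have $|G\setminus J|\le|J\setminus G|$. The weights in $J$ are the largest, so $\sum_{G\setminus J}\omega_i\le\sum_B\omega_j$. With $G'=G\cap J$, we deduce from \eqref{eq:lost} and \eqref{eq:weights} that
\begin{equation}\label{eq:lost2}
\sum_{i\notin G'}\lambda_i^2\le C\bar\eta^2 .
\end{equation}

\smallskip\noindent\emph{The orthogonalization.}
Let $i\in G'$. The tensor $w_i^*$ is a unit product of order $D-2$. Lemma \ref{lem:round} and \eqref{eq:close} give $s(w_i,\hat w_i)\le C\delta_i$, hence $s(a_i,x_i)\le C\delta_i$. Choose the signs of the factors of $x_i$ so that $\ip{a_i^{(d)}}{x_i^{(d)}}\ge0$, which does not affect \eqref{eq:goal}. By \eqref{eq:chord} and the last inequality of \eqref{eq:prod},
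\[
\sum_{d=1}^D\|a_i^{(d)}-x_i^{(d)}\|^2\le C\delta_i^2 .
\]
Apply Proposition \ref{prop:filter} to $G'\subset J$. Using \eqref{eq:budget}, \eqref{eq:upper} and \eqref{eq:weights}, we obtain a recorded system with $\sum_{G'}\omega_is^2(a_i,q_i)\le C\bar\eta^2$. For $i\in G'$,
\[
\lambda_i^2s^2(x_i,q_i)\le(\lambda_i^2-\omega_i)_++2\omega_is^2(x_i,a_i)+2\omega_is^2(a_i,q_i),
\]
and each of the three terms has sum at most $C\bar\eta^2$. Match the remaining $x_i$ arbitrarily with the remaining members of the extended system. Their contribution is bounded by \eqref{eq:lost2}. This proves \eqref{eq:goal}.

Finally, suppose that the original system is symmetric. The inequality of arithmetic and geometric means gives
\[
\frac1D\sum_d\ip{x_i}{(q_i^{(d)})^{\otimes D}}^2=\frac1D\sum_d\ip{x_i^{(d)}}{q_i^{(d)}}^{2D}\ge\ip{x_i}{q_i}^2 .
\]
So \eqref{eq:goal} holds on average over the $D$ symmetric systems, and hence for one of them. \qed
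\end{proof}

\begin{corollary}\label{cor:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given a tensor $\Tc$ of any order $D\ge3$, an integer $r\le\min_dn_d$ and $\varepsilon\in(0,1/2)$, it runs in time polynomial in $N$, $D$ and $\log(1/\varepsilon)$, and returns an odeco tensor $\hat\Xc$ of rank at most $r$ such that, with probability at least $1-\varepsilon$,
\[
\|\Tc-\hat\Xc\|\le C\cdot\OPT_r(\Tc)+\varepsilon\|\Tc\| .
\]
For cubic $\Tc$, the same holds with a symmetric odeco $\hat\Xc$ and $\OPT_r^{\rm sym}(\Tc)$.
\end{corollary}
\begin{proof}
Project $\Tc$ on the span of each returned system, or of each associated symmetric system, and keep the nearest projection. Apply Theorem \ref{th:list} to an optimal system. The span of $(q_i)$ does not depend on signs, so by Lemma \ref{lem:lip} its distance to $\Tc$ is at most $\eta+2\big(\sum_i\lambda_i^2s^2(x_i,q_i)\big)^{1/2}$. It remains to divide $\varepsilon$ by a constant. \qed
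\end{proof}

\subsection{Lower bounds}

We use two known results. Petrank \cite{Pet} proved that the following is NP-hard for some $\gamma>0$. Given sets $V_1,V_2,V_3$ of size $n$ and $E\subset V_1\times V_2\times V_3$, with each element in at most three triples, decide whether $E$ contains $n$ disjoint triples or every family of disjoint triples has size at most $(1-\gamma)n$. Austrin, Khot and Safra \cite{AKS} proved that for each $\beta>0$ there is a degree bound under which vertex cover is Unique Games-hard to approximate within $2-\beta$. We allow randomized reductions in Unique Games-hardness.

\begin{theorem}\label{th:hard}
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for every fixed $D\ge3$, approximating $\OPT_r(\Tc)$ within a factor $1+c$ is NP-hard.
\item[(b)] For every $\beta\in(0,1)$ and every large enough fixed $D$, approximating $\OPT_r(\Tc)$ within a factor $\sqrt{2-\beta}$ is Unique Games-hard.
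\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take an instance of Petrank's problem. We have $|E|\le3n$, and we may assume $|E|>n$. For $d>3$, let $V_d$ be a copy of $V_3$ and repeat the third element of each triple.

In $\R^4$, consider the standard basis and the two bases formed, up to sign, by the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$ with an even, respectively odd, number of minus signs. For $k$ a power of $4$, their tensor powers are three orthonormal bases of $\R^k$ in which vectors from different bases have inner product $\pm k^{-1/2}$. At each element, assign different bases to the triples containing it.

For $a=(e,l)\in E\times\{1,\dots,k\}$, define $t_a^{(d)}\in\R^{V_d}\otimes\R^k$ as follows. Its first factor is the indicator of the element of $e$ in $V_d$. Its second factor is the $l$th vector of the basis assigned to $e$ at that element. Then $\sum_at_a^{(d)}t_a^{(d)\top}\preceq3I$. For $a\ne a'$, the inner product $\ip{t_a^{(d)}}{t_{a'}^{(d)}}$ is $\pm k^{-1/2}$ if the two triples are distinct and meet in $V_d$, and is zero otherwise.

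Let $t_a=\bigotimes_dt_a^{(d)}$, $\Tc=\sum_at_a$ and $r=nk$. The $t_a$ are orthonormal, so $\|\Tc\|^2=k|E|$. If there are $n$ disjoint triples, their terms form an $r$-system, and $\OPT_r(\Tc)^2\le k(|E|-n)$.

Now let $x$ be any unit product. Put $c_{a,d}=|\ip{t_a^{(d)}}{x^{(d)}}|$, $\theta=k^{-1/6}$ and $S=\{a:c_{a,1}>\theta\}$. The terms outside $S$ contribute at most $\theta\sum_ac_{a,2}c_{a,3}\le3\theta$ to $|\ip\Tc x|$. Since $|S|\le3\theta^{-2}$, Gershgorin's theorem gives $\sum_{a\in S}c_{a,d}^2\le1+3\theta$ for every $d$. With $\rho=\max_a|\ip{t_a}x|$, we get
\[
\sum_{a\in S}\prod_dc_{a,d}\le\rho^{1-2/D}\sum_{a\in S}\frac1D\sum_dc_{a,d}^2\le\rho^{1/3}+3\theta .
\]
Setting $\xi=48\theta$, we conclude that
\begin{equation}\label{eq:peak}
\ip\Tc x^2\le\rho^{2/3}+\xi\le1-\tfrac13\min_as^2(x,t_a)+\xi .
\end{equation}
Fix $k$ so large that $150\xi<\gamma$.

Suppose that some $r$-system has $\sum_i\ip\Tc{x_i}^2\ge(1-\xi)nk$. Let $a(i)$ minimize $s(x_i,t_a)$. By \eqref{eq:peak}, $\Delta:=\sum_is^2(x_i,t_{a(i)})\le6\xi nk$. The set $K=\{i:s^2(x_i,t_{a(i)})<1/2\}$ has size at least $nk-2\Delta$, and $a(\cdot)$ is injective on $K$ by Bessel's inequality. Let $p_e\in[0,1]$ be the fraction of the $k$ terms of $e$ that belong to $a(K)$.

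Let $A$ and $U$ have columns $t_{a(i)}^{(d)}$ and $\pm x_i^{(d)}$ for $i\in K$, with signs such that $\|A-U\|^2\le2\Delta$. As $\|A\|_\op\le\sqrt3$ and $U^\top U=I$,
\[
2k\sum_{\{e,e'\}\text{ meeting in }V_d}p_ep_{e'}=\|A^\top A-I\|^2\le(\sqrt3+1)^2\|A-U\|^2\le15\Delta ,
\]
where the sum is over unordered pairs of distinct triples. Select each triple $e$ independently with probability $p_e$, then delete one triple from each intersecting pair. Summing over $d=1,2,3$, the expected number left is at least
\[
n-2\Delta/k-45\Delta/(2k)\ge(1-150\xi)n>(1-\gamma)n .
\]
So no such system exists in the negative case. There, \eqref{eq:opt} gives $\OPT_r(\Tc)^2>k(|E|-n)+\xi nk\ge(1+\xi/2)\,k(|E|-n)$, which proves (a).

\smallskip
(b) Take a graph of bounded degree on $V$. For $D$ large enough, the greedy algorithm colours its edges properly with $D-2$ colours. For each colour $d$, let $\pi_d:V\to V$ send both ends of every edge of that colour to one of them, and fix the other vertices. Let $(e_v)$ be the standard basis of $\R^V$, $r=|V|$, and
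\[
t_v=e_{\pi_1(v)}\otimes\cdots\otimes e_{\pi_{D-2}(v)}\otimes e_v\otimes e_v,\qquad\Tc=\sum_{v\in V}t_v .
\]
We show that the maximum in \eqref{eq:opt} is the independence number $\alpha$. Then $\OPT_r(\Tc)^2=|V|-\alpha$ is the size of a minimum vertex cover, and (b) follows.

The terms of an independent set form a system, so the maximum is at least $\alpha$. Conversely, let $(x_i)$ be an $r$-system. By the Cauchy--Schwarz inequality in the last two modes, for each $i$ there is a vertex $v_i$ such that
\[
\ip\Tc{x_i}^2\le\prod_{d\le D-2}\ip{x_i^{(d)}}{e_{\pi_d(v_i)}}^2 .
\]
Let each pair $(d,v)$ independently choose one index $i$, with probabilities $\ip{x_i^{(d)}}{e_v}^2$. Say that $i$ wins if it is chosen by $(d,\pi_d(v_i))$ for all $d\le D-2$. The right side above is the probability that $i$ wins. Two winners $i\ne j$ have $\pi_d(v_i)\ne\pi_d(v_j)$ for all $d$, so their vertices are distinct and not adjacent. There are thus at most $\alpha$ winners, and $\sum_i\ip\Tc{x_i}^2\le\alpha$. \qed
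\end{proof}

\begin{remark}
Apply the last construction to a star with $D-2$ leaves, and give the centre a weight slightly above $1$. The greedy method, which adds at each step the best term orthogonal in all modes to the previous ones, selects the centre and can then gain nothing. Even with exact rank one approximations it loses a factor close to $\sqrt{D-2}$.
\end{remark}

\section{Application to agnostic learning with Gaussian inputs}\label{sec:learn}

Let $X\sim\mathcal N(0,I_n)$, and let $Y$ be a response with an arbitrary dependence on $X$ and $\E Y^4\le1$. Fix a known $1$-Lipschitz activation $\varphi$ which is not affine. Write $\varphi=\sum_k\varphi_kh_k$ in the orthonormal Hermite basis, so that $\sum_kk\varphi_k^2\le1$, and fix $D\ge3$ with $\varphi_D\ne0$. For $r\le n$, let $\mathcal N_r$ be the class of networks
\[
f(x)=b+\ip\beta x+\sum_{i=1}^ra_i\varphi(\ip{u_i}x),\qquad u_1,\dots,u_r\text{ orthonormal}.
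\]
Constant factor guarantees for a single neuron can be found in \cite{WZDD}. In the following result, neither the factor nor the exponent of the running time depends on the width.

\begin{corollary}
From $\mathrm{poly}(n,1/\varepsilon)$ samples and in time $\mathrm{poly}(n,1/\varepsilon)$, where the polynomials depend only on $\varphi$ and $D$, one can compute $\hat f\in\mathcal N_r$ such that, with probability at least $9/10$,
\[
\E(Y-\hat f(X))^2\le\frac C{\varphi_D^2}\inf_{f\in\mathcal N_r}\E(Y-f(X))^2+\varepsilon .
\]
\end{corollary}
\begin{proof}
Replacing $\varphi$ by $\psi=\sum_{k\ge2}\varphi_kh_k$ does not change the class. Let $\varepsilon'=c\,\varphi_D^2\min(\varepsilon,1)$. Fix a network with parameters $a_i,u_i$ whose risk $R$ is within $\varepsilon'$ of the infimum.

Let $\mathcal H_k(x)$ be the symmetric tensor such that $\ip{\mathcal H_k(x)}{u^{\otimes k}}=h_k(\ip ux)$ for unit $u$. For symmetric tensors $\mathcal A_k$, we have $\E\big(\sum_k\ip{\mathcal A_k}{\mathcal H_k(X)}\big)^2=\sum_k\|\mathcal A_k\|^2$. Bessel's inequality therefore gives
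\[
\Big\|\E[Y\mathcal H_D(X)]-\varphi_D\sum_ia_iu_i^{\otimes D}\Big\|^2\le R .
\]
By Chebyshev's inequality, an empirical mean $\Tc$ of polynomially many copies of $Y\mathcal H_D(X)$ is within $\sqrt{\varepsilon'}$ of its expectation with probability at least $0.99$. In that case $\|\Tc\|\le2$, and for $x_i=u_i^{\otimes D}$ the quantities of Theorem \ref{th:list} satisfy
\[
\eta^2+\sum_i(\lambda_i-\varphi_Da_i)^2\le2R+2\varepsilon' .
\]
Run the algorithm with parameter $\varepsilon'$. It yields at most $D(r+1)$ orthonormal families in $\R^n$. By Theorem \ref{th:list} and \eqref{eq:prod}, one of them, say $(q_i)$, satisfies $\varphi_D^2\sum_ia_i^2s^2(u_i,q_i)\le C(R+\varepsilon')$. Choose signs so that $\ip{u_i}{q_i}\ge0$. Lemma \ref{lem:lip} and \eqref{eq:prod} give
\[
\E\Big(\sum_ia_i\big(\psi(\ip{u_i}X)-\psi(\ip{q_i}X)\big)\Big)^2=\sum_{k\ge2}\varphi_k^2\Big\|\sum_ia_i(u_i^{\otimes k}-q_i^{\otimes k})\Big\|^2\le4\sum_ia_i^2s^2(u_i,q_i).
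\]
So some network with directions $\pm q_i$ has risk at most $C\varphi_D^{-2}(R+\varepsilon')$.

It remains to select the family, the signs and the coefficients. For any fixed signs, the functions $1,x_1,\dots,x_n$ and $\psi(\pm\ip{q_i}x)/\|\psi\|_{L^2}$ are orthonormal. The best coefficients are their correlations with $Y$, and the resulting risk is $\E Y^2$ minus the sum of the squared correlations. Each sign can thus be chosen separately. There are polynomially many correlations, all bounded by $1$, and the variables to be averaged have variances bounded in terms of $\varphi$. Estimating them on a fresh sample of polynomial size gives a network within $\varepsilon/2$ of the best one over all families and signs, with probability at least $0.99$. \qed
\end{proof}

One may take $D=4$ for the ReLU and $D=3$ for the hyperbolic tangent. In both cases the factor is an absolute constant, for every width $r\le n$.

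\begin{thebibliography}{99}

\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~M.~Kakade, and M.~Telgarsky, \emph{Tensor decompositions for learning latent variable models}, J. Mach. Learn. Res. \textbf{15} (2014).

\bibitem{ArY} H.~Araki and S.~Yamagami, \emph{An inequality for Hilbert--Schmidt norm}, Comm. Math. Phys. \textbf{81} (1981).

\bibitem{AY} A.~Auddy and M.~Yuan, \emph{Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications}, Inf. Inference \textbf{12} (2023).

\bibitem{AKS} P.~Austrin, S.~Khot, and M.~Safra, \emph{Inapproximability of vertex cover and independent set in bounded degree graphs}, Theory Comput. \textbf{7} (2011).

\bibitem{BE} R.~Bar-Yehuda and S.~Even, \emph{A local-ratio theorem for approximating the weighted vertex cover problem}, Ann. Discrete Math. \textbf{25} (1985).

\bibitem{CS} J.~Chen and Y.~Saad, \emph{On the tensor SVD and the optimal low rank orthogonal approximation of tensors}, SIAM J. Matrix Anal. Appl. \textbf{30} (2009).

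\bibitem{Comon} P.~Comon, \emph{Independent component analysis, a new concept?}, Signal Process. \textbf{36} (1994).

\bibitem{DDV} L.~De Lathauwer, B.~De Moor, and J.~Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000).

\bibitem{DKK} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart, \emph{Robust estimators in high dimensions without the computational intractability}, FOCS, 2016.

\bibitem{HL} C.~J.~Hillar and L.-H.~Lim, \emph{Most tensor problems are NP-hard}, J. ACM \textbf{60} (2013).

\bibitem{HSS} S.~B.~Hopkins, T.~Schramm, and J.~Shi, \emph{A robust spectral algorithm for overcomplete tensor decomposition}, COLT, 2019.

\bibitem{HY} S.~Hu and K.~Ye, \emph{Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations}, Math. Program. \textbf{199} (2023).

\bibitem{Kolda} T.~G.~Kolda, \emph{Orthogonal tensor decompositions}, SIAM J. Matrix Anal. Appl. \textbf{23} (2001).

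\bibitem{LWY} R.-C.~Li, L.~Wang, and M.~Yang, \emph{An NPDo approach for tensor block-diagonalization}, arXiv:2605.12932, 2026.

\bibitem{Low} P.-O.~L\"owdin, \emph{On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals}, J. Chem. Phys. \textbf{18} (1950).

\bibitem{MSS} T.~Ma, J.~Shi, and D.~Steurer, \emph{Polynomial-time tensor decompositions with sum-of-squares}, FOCS, 2016.

\bibitem{MHG} C.~Mu, D.~Hsu, and D.~Goldfarb, \emph{Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors}, SIAM J. Matrix Anal. Appl. \textbf{36} (2015).

\bibitem{Pet} E.~Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity \textbf{4} (1994).

\bibitem{SS} T.~Schramm and D.~Steurer, \emph{Fast and robust tensor decomposition with applications to dictionary learning}, COLT, 2017.

\bibitem{SW} M.~Soleimanifar and J.~Wright, \emph{Testing matrix product states}, SODA, 2022.

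\bibitem{SWZ} Z.~Song, D.~P.~Woodruff, and P.~Zhong, \emph{Relative error tensor low rank approximation}, SODA, 2019.

\bibitem{Tropp} J.~A.~Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).

\bibitem{VVM} N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen, \emph{A new truncation strategy for the higher-order singular value decomposition}, SIAM J. Sci. Comput. \textbf{34} (2012).

\bibitem{WZDD} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas, \emph{Sample and computationally efficient robust learning of Gaussian single-index models}, NeurIPS, 2024.

\bibitem{Yang} Y.~Yang, \emph{On approximation algorithm for orthogonal low-rank tensor approximation}, J. Optim. Theory Appl. \textbf{194} (2022).

\bibitem{YKL} H.~P.~Yuen, R.~S.~Kennedy, and M.~Lax, \emph{Optimum testing of multiple hypotheses in quantum detection theory}, IEEE Trans. Inform. Theory \textbf{21} (1975).

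\bibitem{ZG} T.~Zhang and G.~H.~Golub, \emph{Rank-one approximation to high order tensors}, SIAM J. Matrix Anal. Appl. \textbf{23} (2001).

\end{thebibliography}

\end{document}
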